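# How many exercise dates must a scenario selection keep?

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 60G40, 62L15, 65C05, 91G60.

*Key words and phrases.* American options, optimal stopping, policy improvement, scenario selection, lower bounds.

**Abstract**

Bender, Kolodko & Schoenmakers [2] accelerate policy iteration for American options by running inner simulations only on an adapted random set of dates, chosen from pre-information such as European prices. We study how small this set can be in the worst case. We consider cashflows in $[0,1]$ on $k+1$ dates, a permitted loss $\varepsilon\le 1/32$, and selections which see the current state only through prices of claims written on the cashflow. With European prices, a fixed fraction of all dates is needed. With one-touch prices, $O(\varepsilon^{-2})$ dates suffice on average for every $k$. The order $\min\{k,\varepsilon^{-2}\}$ is optimal even if the prices of all path-dependent claims are known. The main result is that nested prices of any fixed depth improve this order by at most a power of $\log(1/\varepsilon)$. At depth three the bound $\varepsilon^{-2}$ does improve by such a power.

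## 1 Introduction

The policy iteration of Kolodko & Schoenmakers [9] and Bender & Schoenmakers [3] turns an exercise policy for an American option into a better one. Its cost comes from the inner Monte Carlo simulations, one of which is started at every date that an outer trajectory visits before exercise.

Bender, Kolodko & Schoenmakers [2] proposed to skip most of these simulations. Prices which are known in closed form define an adapted random set of candidate dates, and exercise is considered only there. In their experiments, with up to ten dates, the average number of inner simulations per trajectory stays between 1.0 and 1.4, against up to 7.8 without selection. Related devices are used by Broadie & Cao [5] and by Beveridge, Joshi & Tang [4]. Theorem 3.5 of [2] bounds the loss by the probability that the set misses an optimal stopping time. It does not say how large the set has to be, and we know of no earlier bounds of this kind.

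Here we answer this question in the worst case over cashflows in $[0,1]$ on the dates $0,\dots,k$, for a loss $\varepsilon\le1/32$. The selection may know the model and the entire past, but it sees the present state only through prices of claims on the cashflow. The expected number of candidate dates needed is as follows.

| Pre-information | Number of dates |
|---|---|
| all European claims | of order $k$ |
| all path-dependent claims | of order $\min\{k,\varepsilon^{-2}\}$, attained with one-touch options |
| nested prices of depth $r$ | at least $c\min\{k-r,\ \varepsilon^{-2}(Cr\log^2(1/\varepsilon))^{-2(r-1)}\}$ |
| nested prices of depth 3 | at most $C\varepsilon^{-2}(\log(1/\varepsilon))^{-1/9}$ |

Thus passing from European to one-touch options removes the dependence on the horizon, and no fixed amount of further nesting changes the exponent two. The cost of obtaining the pre-information is not counted. The lower bounds come from specially built finite models, so they do not rule out better selections in particular models such as those tested in [2].

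Our notion of depth is the rank of Hoover & Keisler [8]. Examples of processes which agree at low rank but have different stopping values are given by Bartl, Beiglböck & Pammer [1]. In the positive direction, Chen & Goldberg [6] approximate the value of a cashflow in $[0,1]$ within $1/(m+1)$ using $m$ levels of nesting, for any horizon. These results concern the value. A selection may leave the hard decisions to the inner simulations, so a lower bound has to keep about $\varepsilon^{-2}$ decisions along one trajectory in doubt, each by a margin of order $\varepsilon$. We achieve this by repeatedly adding a martingale to the cashflow, in such a way that the sum coincides at most dates with a process *independent* of the original one. Each repetition hides the right exercise date from one more level of nesting, and enlarges the range of the cashflow only by logarithmic factors.

Section 2 fixes the notation. In Section 3.1 we define the cost of a selection and state the results. Section 3.2 presents the one-touch selection, and Section 3.3 a criterion for lower bounds. The examples are constructed in Section 4. The proof of the bound at depth three is given in the Appendix.

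## 2 Optimal stopping on adapted random sets

Let $(Z(j):0\le j\le k)$ be a nonnegative integrable cashflow, adapted to a filtration $(\mathcal F_j)$ with $\mathcal F_0$ trivial. We write $E_j$ and $P_j$ for conditional expectation and probability given $\mathcal F_j$, and $Y^*$ for the Snell envelope of $Z$.

Following [2], an *adapted random set* is a random set $A\subset\{0,\dots,k\}$ with $k\in A$ and $\{j\in A\}\in\mathcal F_j$ for all $j$. It is an *a-priori set* if it contains the values of an optimal stopping family. A family of stopping times $\tau(i)\in\{i,\dots,k\}$ is *consistent* if $\tau(i)>i$ implies $\tau(i)=\tau(i+1)$. Its improvement on $A$ is

$$
\tilde\tau(i)=\min\Big\{j\ge i:\ j\in A,\ Z(j)\ge\max_{p>j}E_jZ(\tau(p))\Big\}. \tag{1}
$$

We call the step *plain* if $A=\{0,\dots,k\}$. If $\tau$ takes its values in $A$, then $E_iZ(\tilde\tau(i))\ge E_iZ(\tau(i))$, and after $k-i$ steps the stopping time with index $i$ is optimal among those with values in $A$ [2, Theorem 3.2 and Proposition 3.4].

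## 3 The size of a scenario selection

### 3.1 Definitions and main results

The *European pre-information* at date $j$ is

$$
\mathcal G^{\rm E}_j=\sigma\big(E_if(Z(p)):\ i\le j,\ 0\le p\le k,\ f\text{ bounded Borel}\big).
$$

Put $\mathcal H^0=\sigma(Z(0),\dots,Z(k))$. For $r\ge1$ the *pre-information of depth $r$* is

$$
\mathcal G^r_j=\sigma\big(E_i\Phi:\ i\le j,\ \Phi\text{ bounded and }\mathcal H^{r-1}\text{-measurable}\big),\qquad \mathcal H^r=\mathcal G^r_k .
$$

These $\sigma$-fields increase with $r$. Depth one consists of the prices of all path-dependent claims on $Z$. Depth two adds claims on the paths of those prices, and so on. In particular, depth $r$ contains the exercise criteria of the first $r$ plain steps (1), started from any family which depends on the path of $Z$ only.

**Definition 3.1.** An adapted random set $A$ is a *selection of depth $r$* if

$$
\{j\in A\}\in\mathcal F_{j-1}\vee\mathcal G^r_j,\qquad 1\le j\le k.
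$$

It is a *European selection* if this holds with $\mathcal G_j^{\rm E}$ in place of $\mathcal G_j^r$. For a stopping time $\tau$ with values in $A$, the *cost* is

$$
N(A,\tau)=\#\{j\in A:\ j\le\tau\}.
$$

The algorithm of [2] runs an inner simulation at every date counted by $N$, except at $k$. The a-priori set $\{j:Z(j)\ge\max_{p>j}E_jZ(p)\}$ is a European selection.

The stopping time $\tau$ may use the full filtration. Our lower bounds therefore hold for any method of deciding at the selected dates, including any number of exact improvement steps. The term $\mathcal F_{j-1}$ allows the selection to use everything such a method could have found at earlier dates. Our upper bounds do not need this term.

Define

$$
\mathcal N_r(k,\varepsilon)=\sup_{Z}\ \inf\big\{EN(A,\tau):\ A\text{ of depth }r,\ \tau\in A,\ EZ(\tau)\ge Y^*(0)-\varepsilon\big\},
$$

where the supremum runs over all filtered spaces and all cashflows with values in $[0,1]$. Define $\mathcal N_{\rm E}$ in the same way for European selections.

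**Theorem 3.2.** *For $k\ge3$ and $0<\varepsilon\le1/32$ we have $\mathcal N_{\rm E}(k,\varepsilon)\ge (k-2)/8$.*

At depth one the horizon disappears, even for unbounded cashflows and relative error.

**Theorem 3.3.** *For every nonnegative integrable cashflow and $0<\varepsilon<1$ there are a selection $A$ of depth one, computed from the cashflow and one-touch prices, and a stopping time $\tau\in A$ such that*

$$
E|A|\le1+18\,\varepsilon^{-2},\qquad EZ(\tau)\ge(1-\varepsilon)Y^*(0).
$$

The main result says that deeper pre-information does little better.

**Theorem 3.4.** *Let $1\le r<k$, $0<\varepsilon\le1/32$ and $\ell=\log_2(1/\varepsilon)$. There is a cashflow in $[0,1]$ on a finite probability space such that every selection $A$ of depth $r$ and every stopping time $\tau\in A$ with $EZ(\tau)\ge Y^*(0)-\varepsilon$ satisfy*

$$
EN(A,\tau)\ \ge\ \frac1{48}\min\Big\{k-r,\ \frac{1}{(2560\,\varepsilon)^2\,(512\,r\ell^2)^{2(r-1)}}\Big\}.
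$$

No attempt has been made to optimize the constants.

**Corollary 3.5.**

1. *For $k\ge2$ and $0<\varepsilon\le1/32$, $\mathcal N_1(k,\varepsilon)$ lies between two positive absolute multiples of $\min\{k,\varepsilon^{-2}\}$.*
2. *If $\varepsilon\to0$ and $1\le r=o(\log(1/\varepsilon)/\log\log(1/\varepsilon))$, then $\sup_k\mathcal N_r(k,\varepsilon)=\varepsilon^{-2+o(1)}$.*
3. *For $1\le r<k$ there is a cashflow for which every a-priori set of depth $r$ has expected size at least $(k-r)/48$.*

*Proof.* The first two claims combine Theorems 3.3 and 3.4 with the trivial bound $N\le k+1$. For the third, take $\varepsilon$ in Theorem 3.4 so small that the minimum equals $k-r$. □

The logarithm in Theorem 3.4 cannot be removed for $r\ge3$.

**Theorem 3.6.** *There is an absolute constant $C$ such that, for all $k$ and $0<\varepsilon\le1/32$,*

$$
\mathcal N_3(k,\varepsilon)\le C\varepsilon^{-2}\big(\log(1/\varepsilon)\big)^{-1/9}.
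$$

### 3.2 Selection by one-touch prices

A date can be skipped if the present level of the cashflow is very likely to be reached again. We add up the risks taken by skipping, and select a date when they exceed a threshold.

Fix $\kappa>0$ and $0<\delta<1$. Put $x_l=\kappa((1+\delta)^l-1)$ for $l\ge0$, and let $\bar Z(j)$ be the largest $x_l$ not exceeding $Z(j)$. Since $x_{l+1}=(1+\delta)x_l+\delta\kappa$, and $\min\{1,1/(y-1)\}\le2/y$ for $y>1$, we have

$$
\bar Z(j)\ge\frac{Z(j)-\delta\kappa}{1+\delta},\qquad \sum_{l\ge1}\min\{1,\kappa/x_l\}\le\frac2\delta. \tag{2}
$$

For $j<k$ define the best one-touch price and the relative margin by

$$
L(j)=\sup_l\ x_l\,P_j\Big(\max_{p>j}Z(p)\ge x_l\Big),\qquad g(j)=\Big(1-\frac{L(j)}{\bar Z(j)}\Big)^+,
$$

with $g(j)=0$ if $\bar Z(j)=0$.

*The selection rule.* Start a counter at zero. At each date $j<k$ add $g(j)$ to it. If it now exceeds $\delta$, put $j$ into $A$ and reset the counter to zero. Finally put $k$ into $A$.

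Every selected date $j<k$ has $g(j)>0$, that is, $\bar Z(j)>L(j)$. The next result does not use the triviality of $\mathcal F_0$.

**Proposition 3.7.** *Let $\tau_0(i)=\min\{j\ge i:j\in A\}$. Then*

$$
E_i\bar Z(\tau_0(i))\ge(1-\delta)\bar Z(i),\qquad
E|A\setminus\{k\}|\le\frac1\delta\sum_{l\ge1}P\Big(\max_jZ(j)\ge x_l\Big).
$$

*Proof.* Let $U(j)=\sup_lx_lP_j(\max_{p\ge j}Z(p)\ge x_l)$. Then $U(k)=\bar Z(k)$, and $U(j)=\max\{\bar Z(j),L(j)\}$ for $j<k$. Hence $U=\bar Z$ on $A$. Moreover,

$$
E_jU(j+1)\ge L(j)=(1-g(j))U(j).
$$

Write $\sigma=\tau_0(i)$. By construction $\sum_{i\le p<\sigma}g(p)\le\delta$. Therefore

$$
U(j\wedge\sigma)\Big/\prod_{i\le p<j\wedge\sigma}(1-g(p)),\qquad i\le j\le k,
$$

is a submartingale whose denominator is at least $1-\delta$. This gives the first inequality.

The second is a count of last passages. We have $\delta|A\setminus\{k\}|\le\sum_{j<k}g(j)$ and

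$$
g(j)\le\sum_{l\ge1}P_j\Big(\bar Z(j)=x_l,\ \max_{p>j}Z(p)<x_l\Big).
$$

For fixed $l$ the events on the right are disjoint in $j$, and they are contained in $\{\max_jZ(j)\ge x_l\}$. □

*Proof of Theorem 3.3.* We may assume that $Z$ does not vanish identically. Take $\delta=\varepsilon/3$ and $\kappa=\sup_{x>0}xP(\max_jZ(j)\ge x)$. Stopping when $Z$ first reaches $x$ shows that $\kappa\le Y^*(0)$. Proposition 3.7 and (2) give $E|A|\le1+2\delta^{-2}$. If $\tau^*$ is optimal and $\tau=\tau_0(\tau^*)$, they also give

$$
EZ(\tau)\ge E\bar Z(\tau)\ge\frac{(1-\delta)^2}{1+\delta}Y^*(0)\ge(1-3\delta)Y^*(0). \tag{3}
$$

This proves the theorem. □

### 3.3 A criterion for lower bounds

In both examples, early exercise is profitable only at one random date $J$, which the pre-information does not recognize when it arrives.

**Lemma 3.8.** *Let $1\le T<k$ and $\gamma>0$, and put $W(j)=E_jY^*(T+1)$ for $j\le T+1$. Let $J$ be a stopping time with $P(J=j)=1/(2T)$ for $1\le j\le T$ and $P(J=\infty)=1/2$. Let $\mathcal G$ stand for $\mathcal G^{\rm E}$ or $\mathcal G^r$. Assume:*

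*(a) For $0\le j\le T$ we have $Z(j)<W(j)$ if $j<J$, $Z(j)\le W(j)+\gamma$ if $j=J$, and $Z(j)\le W(j)$ if $j>J$.*

*(b) There is a $\sigma$-field $\mathcal U$, independent of $J$, with $\mathcal F_{j-1}\vee\mathcal G_j\subset\mathcal U\vee\sigma(J\wedge j)$ for $1\le j\le T$.*

*Put $\Pi=E[(Z(J)-W(J))^+;\,J\le T]$. Then every selection $A$ based on $\mathcal G$ and every stopping time $\tau\in A$ satisfy*

$$
Y^*(0)-EZ(\tau)\ge\Pi-\frac\gamma T\,EN(A,\tau). \tag{4}
$$

*On the other hand, one plain improvement step attains $Y^*(0)$ from any consistent family whose member with index $T+1$ is optimal.*

*Proof.* By optional sampling, for $j\le T$ and any stopping time $\tau\ge j$,

$$
E_jZ(\tau)\le W(j)+E_j\big[(Z(\tau)-W(\tau))1_{\{\tau\le T\}}\big]. \tag{5}
$$

Equality holds if $\tau$ continues optimally on $\{\tau>T\}$. By (a), $Y^*(0)=W(0)+\Pi$. This value is attained by stopping at the first $j\le T$ with $Z(j)\ge W(j)$, and continuing optimally if there is none.

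The plain improvement of a family as in the statement is such a rule. Indeed, the choice $p=T+1$ shows that the maximum in (1) is at least $W(j)$. For $J\le j\le T$ it equals $W(j)$, by (5) and (a). Optimality from $T+1$ on is preserved by monotone improvement.

For $\tau\in A$, (5) and (a) give $EZ(\tau)\le W(0)+\gamma P(\tau=J)$. By (b), the event $\{j\in A,\tau\ge j\}$ belongs to $\mathcal U\vee\sigma(J\wedge j)$. Given this $\sigma$-field, the probability of $\{J=j\}$ is at most $1/(2T-j+1)\le1/T$. Hence

$$
P(\tau=J)\le\sum_{j=1}^TP(J=j,\ j\in A,\ \tau\ge j)\le\frac1T\,EN(A,\tau).\qquad\square
$$

*Remark 3.1.* Inequality (4) is linear in the value and the cost. By conditioning, it extends to selections and stopping times which also use independent randomness, such as Monte Carlo noise.

## 4 Examples

### 4.1 European pre-information

*Proof of Theorem 3.2.* Put $T=k-2$. Let $J$ have the law in Lemma 3.8, and let $b_1,\dots,b_{T+1}$ be fair bits, independent of each other and of $J$. Set

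$$
B_j=b_{j\wedge(J+1)}\quad(1\le j\le T+1),\qquad
B_{T+2}=\begin{cases}B_{T+1},&J\le T,\\ 1-B_{T+1},&J=\infty.\end{cases}
$$

Let $\mathcal F_j=\sigma(B_i,1_{\{J=i\}}:1\le i\le j)$. The cashflow is $Z(0)=0$, $Z(j)=\frac34B_j$ for $1\le j\le T$, and $Z(j)=B_j$ for $j=T+1,T+2$.

For $j\le T$ and $p>j$, the probability $P_j(B_p=1)$ equals $1/2$ on $\{J\ge j\}$ and $B_j$ on $\{J<j\}$. So (b) holds for $\mathcal G^{\rm E}$ with $\mathcal U=\sigma(b_1,\dots,b_{T+1})$.

Next, $Y^*(T+1)=\max\{B_{T+1},B_{T+2}\}$. For $j\le T$ this gives

$$
W(j)=\frac12+\frac{T}{2(2T-j)}\ \ (j<J),\qquad W(j)=\frac12\ \ (j=J),\qquad W(j)=B_j\ \ (j>J).
$$

Thus (a) holds with $\gamma=1/4$, and $\Pi=1/16$. By (4), a loss of at most $1/32$ forces $EN(A,\tau)\ge T/8$. □

### 4.2 Pre-information of arbitrary depth

For $r=1$ the idea is simple. The cashflow is a random walk, and up to date $J$ the holder is told each step one date in advance. A reward for $\{J=\infty\}$ makes it optimal to wait for the last tip. The tips change the filtration but not the walk, so prices of depth one cannot tell whether the present tip is the last. A tip is worth one step, and the range of the walk is of order $\sqrt T$. This gives $\varepsilon\approx T^{-1/2}$.

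For $r>1$ we cover the walk with $r-1$ further layers. Fix $h\ge4$ and $\lambda\ge1$, and put

$$
T=2^h-1,\quad K=16rh,\quad \sigma_s=(K\lambda\sqrt h)^{s-1},\quad B=\sigma_r\sqrt T,\quad D=20B,\quad \gamma=\frac{4^{-r}}{2D}.
$$

We take $k=T+r+1$ and assume

$$
192\,rTD\,e^{-\lambda^2/2}\le1. \tag{6}
$$

**Step 1: Dyadic bookkeeping.** We use the indexing of Fenwick's tree [7]. For a *node* $u\in\{1,\dots,T\}$, let its *size* $d(u)$ be the largest power of two dividing $u$, and let $I_u=(u-d(u),u]$. The node is *open* at the dates $u\le j<u+d(u)$ and *closes* at date $u+d(u)$. Let $O_j$ be the set of nodes open at $j$, and $C_j$ the set of nodes closed by $j$. Binary expansion gives two facts.

* For $j\le T$, the intervals $I_u$ with $u\in O_j$ partition $(0,j]$. The nodes in $O_j$ have distinct sizes, and so do the nodes closing at any one date.
* Nodes of size $d$ close at the multiples of $2d$. The number of them closing in $I_u$ is therefore $d(u)/(2d)$ if $d<d(u)$, and zero otherwise.

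**Step 2: The layers.** Layer 1 consists of independent fair signs $\zeta^1_1,\dots,\zeta^1_T$, and $S^1(j)=\sum_{1\le u<j}\zeta^1_u$. For each layer we write $\Delta^s_u=S^s(u)-S^s(u-d(u))$.

For $2\le s\le r$ put

$$
w^s_u=\lambda\sigma_{s-1}\sqrt{d(u)},\qquad R^s_u=Kw^s_u,\qquad y^s_u=w^s_u+[\Delta^{s-1}_u]\ \in[0,2w_u^s],
$$

where $[\,\cdot\,]$ denotes truncation to $[-w_u^s,w_u^s]$. Given the lower layers, draw a *signal* $m^s_u$ and then a sign $\zeta^s_u$, independently over $u$. Omitting the indices, the rules are

$$
m=\begin{cases}R&\text{with probability }y/(R+y),\\-y&\text{otherwise,}\end{cases}
\qquad P(\zeta=1\mid m)=\frac{1+m/R}{2}. \tag{7}
$$

Set $S^s(j)=\sum_{u\in C_j}R^s_u\zeta^s_u$.

The signal has conditional mean zero. Consequently, *the signs of layer $s$ are fair, independent, and independent of all lower layers.* So $\Delta^s_u$ is a weighted sum of independent signs, and

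$$
\operatorname{Var}\Delta^s_u\le\sigma_s^2\,d(u). \tag{8}
$$

This is clear for $s=1$. For $s\ge2$, by Step 1, each of the fewer than $h$ sizes below $d(u)$ contributes $K^2\lambda^2\sigma_{s-1}^2d(u)/2$.

We also have $\sum_{s=2}^rR^s_u=\sqrt{d(u)/h}\,\sum_{s=2}^r\sigma_s\le\sigma_r\sqrt{d(u)}$. Summing a geometric series gives

$$
\sum_{s=2}^r\sum_{u\in O}R^s_u\le3B\quad\text{for every set $O$ of nodes of distinct sizes.} \tag{9}
$$

**Step 3: The filtration.** Let $J$ have the law in Lemma 3.8 and be independent of the layers. Up to date $T$, information is revealed as follows.

* Whether $J=j$ is revealed at date $j$.
* The sign $\zeta^1_u$ is revealed at date $u$ if $u\le J$, and at date $u+1$ otherwise.
* For $s\ge2$, the signal $m^s_u$ is revealed at date $u$, and the sign $\zeta^s_u$ when $u$ closes.

The variable $y^s_u$ depends only on signs revealed by date $u$. So whenever a variable has been revealed, all variables entering its rule in (7) have been revealed too. The joint law is the product of these rules. It follows that, *given $\mathcal F_j$, the unrevealed variables can still be generated by the same rules, layer by layer.*

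In particular, with $\zeta_0^1=0$, the process

$$
X(j)=S^1(j)+1_{\{j\le J\}}\zeta^1_j+\sum_{s=2}^r\Big(S^s(j)+\sum_{u\in O_j}m^s_u\Big),\qquad 0\le j\le T,
$$

is a martingale, since it equals $E_j[\sum_u\zeta^1_u+\sum_{s\ge2}\sum_uR^s_u\zeta^s_u]$. Define

$$
V(j)=S^r(j)-\sum_{s=2}^r\sum_{u\in O_j}w^s_u,\qquad
\xi(j)=\sum_{s=2}^r\sum_{u\in O_j}(y^s_u+m^s_u).
$$

The process $V$ depends only on the signs of the top layer. By (7) and (9),

$$
0\le\xi(j)\le4B,\qquad P(\xi(j)>0)\le rh\cdot\frac2K=\frac18. \tag{10}
$$

Let $\rho_0$ be the first $j\le T$ with $|S^r(j)|>4B$. Let $\rho_1$ be the first $u\le T$ with $|\Delta_u^{s-1}|>w^s_u$ for some $2\le s\le r$. Each is $\infty$ if there is no such date. By (8), the inequalities of Kolmogorov and Hoeffding give

$$
P(\rho_0<\infty)\le\frac1{16},\qquad \pi:=P(\rho_1<\infty)\le2rTe^{-\lambda^2/2}. \tag{11}
$$

For $j<\rho_1$, Step 1 gives $S^{s-1}(j)=\sum_{u\in O_j}(y^s_u-w^s_u)$. Inserting this into $X$ yields the key identity

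$$
V(j)=X(j)-1_{\{j\le J\}}\zeta^1_j-\xi(j),\qquad j<\rho_1. \tag{12}
$$

So $V$ is a martingale, minus the tip, minus a nonnegative term which is usually zero.

**Step 4: The cashflow.** Put $\rho=\min\{\rho_0,\rho_1,T\}$. For $j<\rho_0$ we have $|V(j)|\le5B$. Thus $|X(j)|\le10B$ for $j<\rho$, by (10) and (12). In one step, $X$ changes by at most $1$ from layer 1, at most $B$ from the new node, and at most $6B$ from the closing nodes. Hence $|X(\rho)|\le18B$. Define

$$
\Theta_0=X(\rho)+2\cdot1_{\{J=\infty\}},\qquad
\Theta=\begin{cases}\Theta_0,&\rho_1=\infty,\\ D,&\rho_1<\infty.\end{cases}
$$

These variables are $\mathcal F_T$-measurable, and $-D<\Theta_0\le\Theta\le D$.

The last $r+1$ dates deliver a continuation value which is affine in $\Theta$, without showing $\Theta$ in the cashflow. We use a chain of early announcements, in the spirit of the examples in [8] and [1]. Let $\beta_0,\dots,\beta_{r-1}$ be fair bits, independent of each other and of everything so far. Let $\beta_r$ be a bit which, given all other variables, equals $1$ with probability $(\Theta+D)/(2D)$.

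At date $T+1=k-r$ all remaining variables of the layers are revealed. For $s=r,\dots,0$, the bit $\beta_s$ is revealed at date $k-s$ unless it is already known. If $s\ge1$ and $\beta_s=1$, then $\beta_{s-1}$ is also revealed at date $k-s$.

Let $V^0(j)=V(j)$ for $1\le j<\rho_0$, and $V^0(j)=-D$ otherwise. With $c_s=\frac23(1-4^{-s})$, the cashflow is

$$
Z(j)=c_r+\gamma\,(V^0(j)+D)\ \ (j\le T),\qquad Z(k-s)=c_s\ \ (1\le s\le r),\qquad Z(k)=\beta_0 .
$$

It takes values in $[0,1]$.

**Lemma 4.1.** *Condition (a) of Lemma 3.8 holds, and $\Pi\ge\gamma/8$.*

*Proof.* We first show that

$$
Y^*(k-s)=c_s+2\cdot4^{-s}\beta_s\beta_{s-1},\qquad1\le s\le r.
$$

The continuation value at date $k-s$ is $c_{s-1}+4^{1-s}E_{k-s}\beta_{s-1}$, directly for $s=1$ and by induction for $s>1$. Since $c_s=c_{s-1}+2\cdot4^{-s}$, it equals $c_s$ if $\beta_s=0$, and $c_s+2\cdot4^{-s}(2\beta_{s-1}-1)$ if $\beta_s=1$. Taking the maximum with $c_s$ proves the formula. The case $s=r$ gives

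$$
Z(j)-W(j)=\gamma\,\big(V^0(j)-E_j\Theta\big),\qquad j\le T.
$$

This is negative if $j=0$ or $j\ge\rho_0$, because then $V^0(j)=-D$. It is also negative if $j\ge\rho_1$, because then $E_j\Theta=D$. At all other dates $j\le\rho$, so $E_j\Theta_0=X(j)+2P_j(J=\infty)$. By (12),

$$
V^0(j)-E_j\Theta=-1_{\{j\le J\}}\zeta_j^1-\xi(j)-2P_j(J=\infty)-E_j(\Theta-\Theta_0). \tag{13}
$$

For $1\le j<J$ we have $2P_j(J=\infty)=2T/(2T-j)>1$. This proves (a).

Let $\Gamma=\{J\le T,\ \zeta^1_J=-1,\ \xi(J)=0,\ \rho_0=\rho_1=\infty\}$. Since $J$ is independent of the layers, (10) and (11) give

$$
P(\Gamma)\ge\frac12\Big(\frac12-\frac18-\frac1{16}-\pi\Big).
$$

On $\Gamma$, the right side of (13) at $j=J$ equals $1-E_J(\Theta-\Theta_0)$. Also $E(\Theta-\Theta_0)\le2D\pi$. Hence, by (6) and (11),

$$
\Pi/\gamma\ge P(\Gamma)-2D\pi\ge\frac5{32}-3D\pi\ge\frac18.\qquad\square
$$

**Lemma 4.2.** *Condition (b) of Lemma 3.8 holds for $\mathcal G^r$.*

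*Proof.* We show that each conditional expectation uncovers at most one more layer. For $0\le q\le r-1$, let $\mathcal K^q$ be generated by

* the signs of the layers $s\ge r-q$,
* the signals of the layers $s>r-q$,
* the bits $\beta_0,\dots,\beta_q$.

The cashflow is $\mathcal K^0$-measurable. We claim that, for $q\le r-2$ and every $j$, the operator $E_j$ maps $\mathcal K^q$-measurable variables to $\mathcal K^{q+1}$-measurable ones. It suffices to describe the conditional law of the generators of $\mathcal K^q$. Put $t=r-q\ge2$.

Let $j\le T$, and generate the unrevealed variables layer by layer as in Step 3. Whatever the outcome in the layers below $t$, the unrevealed signs $\zeta^t_u$ are independent. They have mean $m^t_u/R^t_u$ if $u\in O_j$, and mean zero if $u>j$. The rules for the layers above $t$ involve only generators of $\mathcal K^q$. The bits $\beta_0,\dots,\beta_q$ are fair and independent of all this. So the conditional law is a function of the revealed generators of $\mathcal K^q$ and the revealed signals of layer $t$. These are revealed at deterministic dates and are $\mathcal K^{q+1}$-measurable.

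Let $j>T$. All layers are then known. Which of $\beta_0,\dots,\beta_q$ are known is determined by $\beta_1,\dots,\beta_{q+1}$, and the others are conditionally fair and independent. This proves the claim.

By induction, $\mathcal H^{r-1}\subset\mathcal U:=\mathcal K^{r-1}$. The $\sigma$-field $\mathcal U$ is generated by the layers and by $\beta_0,\dots,\beta_{r-1}$, so it is independent of $J$.

Now let $\Phi$ be $\mathcal U$-measurable and $1\le j\le T$. By this independence, $E_j\Phi$ is obtained by conditioning $\Phi$ on the list of layer variables revealed by date $j$. That list depends on $J$ only through the event $\{J\ge j\}$. Hence $E_j\Phi$ is measurable with respect to $\mathcal U\vee\sigma(J\wedge j)$. This $\sigma$-field also contains $\mathcal F_{j-1}$, and therefore all earlier prices. □

*Proof of Theorem 3.4.* Put

$$
T^*=\min\big\{k-r-1,\ (2560\,\varepsilon)^{-2}(512\,r\ell^2)^{-2(r-1)}\big\}.
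$$

It suffices to find a cashflow which forces $EN\ge(T^*+1)/48$. If $T^*<15$, this holds for any cashflow, because $N\ge1$.

Otherwise choose the largest $T=2^h-1\le T^*$, and let $\lambda=\sqrt{8\ell}$. Then $4\le h\le2\ell$ and $T^*+1\le3T$. Moreover $K\lambda\sqrt h\le128\,r\ell^2$, so

$$
\gamma=\frac{1}{40\cdot4^r\sigma_r\sqrt T}\ge\frac1{160\,(512\,r\ell^2)^{r-1}\sqrt T}\ge16\,\varepsilon .
$$

It follows that $rD=r4^{-r}/(2\gamma)\le1/(128\varepsilon)$, and hence $192\,rTD\le\varepsilon^{-3}$. As $e^{-\lambda^2/2}\le\varepsilon^4$, condition (6) holds.

If $k>T+r+1$, repeat the last payoff at the remaining dates, which affects neither lemma. By Lemmas 3.8, 4.1 and 4.2,

$$
\frac\gamma{16}\ge\varepsilon\ge\frac\gamma8-\frac\gamma T\,EN(A,\tau).
$$

Thus $EN(A,\tau)\ge T/16\ge(T^*+1)/48$. □

*Remark 4.1.* In both examples the loss is caused by the selection alone. In Section 4.1, the rule which compares the cashflow with all still-alive Europeans is optimal from date $T+1$ on. By Lemma 3.8, one plain step from this rule gives the exact price. In the present example with $k=T+r+1$, any consistent family is optimal from $T+1$ on after $r$ plain steps. So $r+1$ plain steps give the exact price, however large $T$ is.

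## A Proof of Theorem 3.6

We thin out the one-touch selection further. The idea is to find a time scale on which the cashflow, at the relevant dates, is close to a martingale, and then to apply Proposition 3.7 to the small remainder.

Let $Z$ take values in $[0,1]$ and not vanish identically. Put $\delta=\varepsilon/6$, $N_0=3\delta^{-2}$ and $Q=\lfloor(\log(1/\delta))^{1/3}\rfloor$. By Theorem 3.3 we may assume that $\delta$ is small, so that $Q\ge2$ and $Q^{2Q^2}\le N_0$.

Let $\theta_1<\dots<\theta_\Lambda=k$ be the dates selected in Section 3.2, with this $\delta$ and with $\kappa$ as in the proof of Theorem 3.3. Put $\theta_n=k$ for $n>\Lambda$, and write $z_n=\bar Z(\theta_n)$ and $E'_n=E[\,\cdot\mid\mathcal F_{\theta_n}]$. Then $E\Lambda\le N_0$. By (3), the stopping problem for $z$ has value at least $Y^*(0)-3\delta$.

Let $\omega_n(t)$ be the oscillation of $z$ on $\{n,\dots,n+t\}$. It vanishes for $n\ge\Lambda$.

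**Lemma A.1.** *Let $f_n\in[0,1]$ be random weights, supported on $\mu$ fixed residue classes modulo $t$, with $E\sum_nf_n\le F$. Then $E\sum_nf_n\omega_n(t)\le7\sqrt{\mu F}$.*

*Proof.* For $n<\Lambda$ we have $z_n>L(\theta_n)$. Since $z$ takes values in the grid $(x_l)$, the conditional probability that it later reaches a level $y>0$ is at most $z_n/y$. So the expected number of upcrossings of $[x,x+a]\subset[0,1]$ is at most $\sum_{i\ge1}(x/(x+a))^i\le1/a$.

A time interval with oscillation at least $a\in(0,1]$ contains an upcrossing or a downcrossing of one of the at most $2/a$ intervals $[ia/2,(i+1)a/2]\subset[0,1]$. Each of these is crossed at most $4/a+1\le5/a$ times on average. Within one residue class the time intervals $[n,n+t]$ do not overlap. Hence

$$
E\sum_nf_n1_{\{\omega_n(t)\ge a\}}\le\min\{F,\,10\mu/a^2\}.
$$

Integration over $a>0$ gives $2\sqrt{10\mu F}\le7\sqrt{\mu F}$. □

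Let

$$
G=\{n<\Lambda:\ z_n\ge E'_nz_p\text{ for all }p>n\}.
$$

The first optimal stopping index for $z$ lies in $G\cup\{\Lambda\}$.

**Lemma A.2.** *There is an integer $t$ with $Q\le t\le N_0$ such that, for $0\le v\le t$,*

$$
E\sum_{n\in G}(z_n-z_{n+v})\le31\sqrt{tN_0/Q}.
$$

*Proof.* We choose the scale by the standard energy increment argument. Let $\chi$ be the indicator of $G$, and let $M_b$ replace a sequence by its averages over consecutive blocks of length $b$. The differences $M_{Q^{2i}}\chi-M_{Q^{2i+2}}\chi$, $0\le i<Q^2$, are orthogonal in $\ell^2$, and $E\|\chi\|^2\le N_0$. So for some deterministic $b=Q^{2i}$ and $b'=Q^2b\le N_0$,

$$
E\|M_b\chi-M_{b'}\chi\|^2\le N_0/Q^2 .
$$

Take $t=Qb$. In the sum $\sum_n\chi_n(z_n-z_{n+v})$, split

$$
\chi=(\chi-M_b\chi)+(M_b\chi-M_{b'}\chi)+M_{b'}\chi.
$$

We bound the three contributions by Lemma A.1.

The first part is bounded by $1$ and has sum zero on each block of length $b$. On each block we may therefore subtract the value of $z_n-z_{n+v}$ at its last index. The contribution is at most $2E\sum_n\omega_n(b)\le14\sqrt{bN_0}=14\sqrt{tN_0/Q}$.

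For the second part use $f_n=|(M_b\chi-M_{b'}\chi)_n|\,1_{\{n<\Lambda\}}$. By Cauchy–Schwarz, $E\sum_nf_n\le N_0/Q$. The contribution is at most $E\sum_nf_n\omega_n(t)\le7\sqrt{tN_0/Q}$.

The third part is a constant in $[0,1]$ on each block of length $b'$. Over such a block, the sum of $z_n-z_{n+v}$ telescopes to the sum of $z_n-z_{n+b'}$ over its first $v$ indices. Apply Lemma A.1 modulo $b'$, with $\mu=t$ and $F=t(N_0/b'+1)\le2N_0/Q$. The contribution is at most $10\sqrt{tN_0/Q}$. □

*Proof of Theorem 3.6.* For a residue $a$ modulo $t$, let $p(n)$ be the smallest $p\ge n$ congruent to $a$. Call the level sets of $p(\cdot)$ *blocks*, and put $e_n=z_n-E'_nz_{p(n)}$. Then $e_n\ge0$ on $G$, $e_n=0$ at the end of each block, and $z_n-e_n$ is a martingale within each block. Averaging Lemma A.2 over $0\le v<t$ shows that, for some deterministic $a$,

$$
E\sum_{n\in G}e_n\le31\sqrt{tN_0/Q}.
$$

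Fix this $a$ and put $\eta=\delta\sqrt t\,Q^{-1/6}$. Select the dates $\theta_n$ for the following indices $n$.

1. The index $\Lambda$ and all block ends before it. Their expected number is at most $2+N_0/t$.
2. All $n\in G$ with $e_n>\eta$. By Markov's inequality their expected number is $O(N_0Q^{-1/3})$.
3. In each block, the indices before the block end which the rule of Section 3.2 selects for the cashflow $e'_n=e_n1_{\{n\in G,\,e_n\le\eta\}}$, with parameters $\kappa'=\eta$ and $\delta'=\delta/\eta<1$.

The cashflow $e'$ is bounded by $\eta$, and it vanishes on a block unless the block starts before $\Lambda$. By Proposition 3.7 and (2), the expected contribution of a block to item 3 is at most $2/\delta'^2=2tQ^{-1/3}$ times the probability of that event. These probabilities sum to at most $N_0/t+2$. Since $Q\le t\le N_0$, the whole selection has expected size

$$
O(N_0Q^{-1/3})=O\big(\varepsilon^{-2}(\log(1/\varepsilon))^{-1/9}\big).
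$$

The dates $\theta_n$ are determined by prices of depth one. The set $G$ and the variables $e_n$ require prices of depth two, and the one-touch prices of $e'$ have depth three. So the selection has depth three.

It remains to bound the loss. Let $\nu\in G\cup\{\Lambda\}$ be the first optimal index for $z$. If $\nu=\Lambda$ or $e_\nu>\eta$, stop at $\nu$. Otherwise $e_\nu=e'_\nu$, and we stop at the first index $\nu'\ge\nu$ which is selected in item 3 or ends the block. In the first case $e'_{\nu'}>0$, and in the second $e_{\nu'}=0$. So $e_{\nu'}=e'_{\nu'}$ in both cases. By the martingale property, Proposition 3.7 and (2),

$$
E'_\nu z_{\nu'}-z_\nu=E'_\nu e'_{\nu'}-e'_\nu\ge\frac{1-\delta'}{1+\delta'}\,(e'_\nu-\delta'\eta)-e'_\nu\ge-3\delta'\eta=-3\delta .
$$

Since $Z\ge\bar Z$, the total loss is at most $6\delta=\varepsilon$. □
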